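\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered,norelsize]{algorithm2e}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\U{\mathbb{U}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\D{\mathbb{D}}
\def\I{\mathcal{I}}
\def\Vset{\mathcal{V}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Recursive Feasibility for Robust Multi-step Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the recursive feasibility theorem of Steffen and Cannon for robust nonlinear Model Predictive Control (MPC) with multi-step predictors and predictor substitution. The controller and the hypotheses are unchanged: the predicted sets contain the true state, the terminal set and cost satisfy a one-step invariance and decrease condition, and the first optimisation problem is feasible. The proof labels predictions by absolute time and uses a single total cost, which includes the cost already incurred and is infinite if a constraint is violated. A measurement replaces one set in this cost by one of its points, so it cannot increase the cost. Constraint satisfaction, the average performance bound and practical stability follow from the same quantity. A scalar example shows that the substitution search can reject every candidate, a case that the proof covers.
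\end{abstract}
\end{frontmatter}

\section{Introduction}
Robust Model Predictive Control (MPC) enforces constraints on an uncertain system by imposing them on a tube of predicted states in a receding horizon optimal control problem (RHOCP). Feasibility of this problem at successive times is usually proved by shifting the previous solution and showing that the new tube lies inside the old one \citep{kouvaritakis:2016}. If each stage of the horizon has its own predictor, as is natural for models identified from data, then this inclusion can fail.

For linear systems, \citet{terzi:2022} and \citet{saccani:2023} obtain feasibility guarantees with multi-step predictors by applying several inputs between optimisations. Another remedy for tubes that are not nested is to hold an earlier solution in reserve. \citet{bujarbaruah:2022} combine such a backup with a horizon that shrinks to one step, and \citet{leister:2024} use a fallback for nonlinear systems operating over a fixed period.

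\citet{steffen:2026} treat nonlinear multi-step predictors with hard constraints and an optimisation at every step. Their controller substitutes earlier predictions for those that violate constraints, adjusts the horizon, and imposes a bound on the predicted cost. Their proof of recursive feasibility, the only one known to us, distinguishes three cases according to the horizon selected. It constructs a tube with shifted predictor indices, and verifies the set constraints and the cost bound separately.

In this note we prove the same theorem, for the same controller and under the same assumptions, by following one number: the worst-case cost of the whole trajectory from time zero. With predictions labelled by absolute time, the previous solution needs no shifting, and its cost changes in only one term. One inequality then replaces the separate checks of state, input, terminal and cost constraints. It remains only to append a terminal step when the previous solution has expired. The argument also applies if the RHOCP is solved suboptimally.

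The controller and its fallback are due to \citet{steffen:2026}, and the tools of the proof are known. Keeping a complete trajectory and comparing total costs is the idea behind fortified rollout \citep{bertsekas:2020}. Infinite costs are a standard way to express constraints \citep[e.g.][]{li:2021}, and costs defined on sets are used for tube MPC by \citet{villanueva:2020}. The principle that feasibility together with a cost bound can replace optimality is developed by \citet{scokaert:1999}. Our contribution is to apply these tools to predictor substitution.

Section~\ref{sec:problem} states the assumptions and Section~\ref{sec:shifted} recalls the original RHOCP. Section~\ref{sec:absolute} expresses the substitution algorithm in absolute time, and Section~\ref{sec:mpc} contains the proofs. An example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
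The plant and the control law are
\begin{equation}\label{eq:plant}
x_{k+1}=g(x_k,u_k)+d_k,\qquad u_k=\kappa(x_k)+v_k,
\end{equation}
with an unknown disturbance $d_k\in\D$ and a fixed feedback law $\kappa$. The perturbations $v_k$ are chosen from a set $\V$ containing $0$. The constraints are $x_k\in\X$ and $u_k\in\U$, where $\X$ and $\U$ are compact.

For $i=1,\ldots,N$ we are given a predictor $\bar f_i$ and a nonempty compact error set $\W_i$. These define the predicted set
\[
\X_i(x,v_{0:i-1})=\{\bar f_i(x,v_{0:i-1})\}\oplus\W_i,
\]
where $v_{a:b}=\{v_a,\ldots,v_b\}$ and $\oplus$ is the Minkowski sum.

\begin{assum}\label{as:predictors}
Along every trajectory of \eqref{eq:plant}, if $x_j\in\X$ then $x_{j+i}\in\X_i(x_j,v_{j:j+i-1})$ for $i=1,\ldots,N$.
\end{assum}

The stage and terminal costs are
\[
\ell(x,v)=\|x\|_Q^2+\|\kappa(x)+v\|_R^2,\qquad \ell_T(x)=\|x\|_P^2,
\]
with $Q,R,P\succ0$, and the terminal set is $\X_T\subseteq\X$. For a nonempty set $\Y$ of states, define
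\begin{align*}
L(\Y,v)&=\sup_{x\in\Y}\ell(x,v) &&\text{if } \Y\subseteq\X,\ \kappa(\Y)\oplus\{v\}\subseteq\U,\\
L_T(\Y)&=\sup_{x\in\Y}\ell_T(x) &&\text{if } \Y\subseteq\X_T,
\end{align*}
and let each be $+\infty$ otherwise. Both functions are nonnegative, are finite exactly when the stated constraints hold, and do not increase if $\Y$ is replaced by a subset. We write $x$ for $\{x\}$ in their arguments.

\begin{assum}\label{as:terminal}
For some $\sigma$ and all $x\in\X_T$,
\begin{equation}\label{eq:terminal}
L(x,0)+L_T\bigl(\X_1(x,0)\bigr)\leqslant L_T(x)+\sigma^2.
\end{equation}
\end{assum}

Written out, \eqref{eq:terminal} says that $\kappa(x)\in\U$, that $\X_1(x,0)\subseteq\X_T$, and that $\ell_T(y)-\ell_T(x)\leqslant-\ell(x,0)+\sigma^2$ for all $y\in\X_1(x,0)$. Our two assumptions are therefore Assumptions~1 and~3 of \citet{steffen:2026}.

\section{Tube MPC with shifted predictions}\label{sec:shifted}
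To fix what is to be proved, we recall problem (20) of \citet{steffen:2026}. At time $k$ it has a horizon $\bar N_k\in\{1,\ldots,N\}$ and predictor indices $s_{i|k}$, $i=1,\ldots,\bar N_k$. Its tube consists of $\X_{0|k}=\{x_k\}$ and
\[
\X_{i|k}=\X_s(x_{k+i-s},v_{k+i-s:k+i-1}),\qquad s=s_{i|k}.
\]
Here $v_t$ has already been applied if $t<k$, is a decision variable if $k\leqslant t<k+\bar N_k$, and is zero thereafter. Let
\[
J=\sum_{i=0}^{\bar N_k-1}L(\X_{i|k},v_{k+i})+L_T(\X_{\bar N_k|k}).
\]
The state, input and terminal constraints of the problem are equivalent to $J<\infty$, and $J$ is then its objective. For $k>0$ there is one further constraint,
\begin{equation}\label{eq:original_bound}
J\leqslant J^\ast_{k-1}-\ell(x_{k-1},v_{k-1})+\sigma^2,
\end{equation}
where $J^\ast_{k-1}$ is the value of the previous solution.

Initially $\bar N_0=N$ and $s_{i|0}=i$. At later times a search chooses the horizon and indices, setting $s_{i|k}=s_{i+1|k-1}$ if stage $i$ is substituted and $s_{i|k}=i$ if not. In these coordinates, a prediction that is merely kept must be renumbered at every step.

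\section{Multi-step predictors in absolute time}\label{sec:absolute}
We use instead the time being predicted, the time from which the prediction starts, and the terminal time:
\begin{equation}\label{eq:coordinates}
t=k+i,\qquad o_t=t-s_{i|k},\qquad M=k+\bar N_k.
\end{equation}
Substitution now leaves the origin $o_t$ unchanged, and a new prediction has $o_t=k$.

\subsection{Plans and their total cost}
A \emph{plan} at time $k$ is a triple $\pi=(M,o,v)$ consisting of:
\begin{itemize}
\item a terminal time $M$, with $k\leqslant M\leqslant k+N$;
\item origins $o_t$ for $k<t\leqslant M$, with $\max\{0,t-N\}\leqslant o_t\leqslant k$;
\item a sequence $v$ in $\V$ that begins with the $k$ perturbations already applied and has $v_t=0$ for $t\geqslant M$.
\end{itemize}
A plan with $M>k$ is still a plan at time $k+1$ once its entry $v_k$ has been applied. Its tube, extended back to time zero, is
\[
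\Y_{t|k}=\begin{cases}
\{x_t\}, & 0\leqslant t\leqslant k,\\
\X_{t-o_t}(x_{o_t},v_{o_t:t-1}), & k<t\leqslant M,
\end{cases}
\]
and its \emph{total cost} is
\begin{equation}\label{eq:total}
C_k(\pi)=\sum_{t=0}^{M-1}L(\Y_{t|k},v_t)+L_T(\Y_{M|k}).
\end{equation}

Let $C_k^\ast$ be the total cost of the plan selected at time $k$. If $C_{k-1}^\ast$ is finite, then so are the terms of \eqref{eq:total} with $t<k$, and
\[
C_k=\sum_{t=0}^{k-1}\ell(x_t,v_t)+J.
\]
The constraints of Section~\ref{sec:shifted}, including \eqref{eq:original_bound}, are then together equivalent to
\begin{equation}\label{eq:budget}
C_k(\pi)\leqslant C^\ast_{k-1}+\sigma^2.
\end{equation}

\subsection{Predictor substitution algorithm}
Algorithm~\ref{alg:search} chooses $M$ and $o$ at each time $k>0$. It tests a finite set $\Vset_k$ of perturbation sequences, each beginning with those already applied. This set must contain the previous sequence $v^-$, which is the shifted sequence of the original formulation.

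\begin{algorithm2e}
\caption{Predictor substitution in absolute time}
\label{alg:search}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{previous plan $(M^-,o^-,v^-)$, $C^\ast_{k-1}$, $\Vset_k$}
\For{$M=k+N$ \textnormal{\textbf{down to}} $\max\{M^-,k+1\}$}{
  \For{$v\in\Vset_k$\textnormal{, with $v_t$ set to $0$ for $t\geqslant M$}}{
    $\I\gets$ the times $t\in\{k+1,\ldots,M\}$ whose term in \eqref{eq:total} is infinite when $o_t=k$\;
    \If{$\I\subseteq\{k+1,\ldots,M^-\}$}{
      $o_t\gets o_t^-$ for $t\in\I$, and $o_t\gets k$ otherwise\;
      accept the trial $(M,o,v)$ if it satisfies \eqref{eq:budget}\;
    }
  }
  \If{\textnormal{a trial has been accepted}}{
    \Return $(M,o)$ of an accepted trial with the smallest $|\I|$\;
  }
}
\Return $(M^-,o^-)$\;
\end{algorithm2e}

This is Algorithm~1 of \citet{steffen:2026} in the coordinates \eqref{eq:coordinates}. The outer loop is their search from horizon $N$ down to $\max\{1,\bar N_{k-1}-1\}$. The test on $\I$ is their line~9, and \eqref{eq:budget} combines their lines~12 and~13.

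Their output is determined by a set $\I^{\min}$, which starts as the set of all stages and is overwritten only by a smaller accepted set. An accepted set that is not smaller than the initial one equals it, so $\I^{\min}$ belongs to an accepted trial whenever there is one. If there is none and $M^->k$, every stage is substituted at the shortest horizon, which gives $(M^-,o^-)$. Neither version has a usable output if there is none and $M^-=k$; we show below that this never happens.

\section{Multi-step MPC with a total cost bound}\label{sec:mpc}
With $(M,o)$ supplied by Algorithm~\ref{alg:search}, the RHOCP at time $k>0$ is
\begin{equation}\label{eq:rhocp}
\min_v\ C_k(M,o,v)\quad\text{subject to \eqref{eq:budget}}.
\end{equation}
At $k=0$ we take $M=N$ and $o_t=0$, and replace \eqref{eq:budget} by $C_0<\infty$. The controller selects a solution $v$ and applies $u_k=\kappa(x_k)+v_k$.

The three results below recover Theorems~4 and~5 and Corollary~6 of \citet{steffen:2026}. They hold for every disturbance sequence in $\D$, and remain true if the controller selects any feasible point instead of a minimiser.

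\begin{thm}\label{thm:feasibility}
Let Assumptions~\ref{as:predictors} and~\ref{as:terminal} hold, and let the RHOCP be feasible at $k=0$. Then, at every $k>0$, Algorithm~\ref{alg:search} returns a pair $(M,o)$ with $M>k$ for which \eqref{eq:rhocp} is feasible.
\end{thm}

\begin{pf}
Suppose inductively that a plan $\pi=(M^-,o^-,v^-)$ with $M^-\geqslant k$ and finite cost $C^\ast_{k-1}$ was selected at time $k-1$. The sums $C_{k-1}(\pi)$ and $C_k(\pi)$ differ only in the term $t=k$, where the set predicted from $x_j$, $j=o_k^-$, is replaced by $\{x_k\}$. Finiteness of $C^\ast_{k-1}$ gives $x_j\in\X$, so this set contains $x_k$ by Assumption~\ref{as:predictors}. Hence
\begin{equation}\label{eq:monotone}
C_k(\pi)\leqslant C^\ast_{k-1}.
\end{equation}
An accepted trial is feasible by definition, so suppose that there is none. If $M^->k$, then $(M^-,o^-)$ is returned and $v^-$ is feasible by \eqref{eq:monotone}.

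Finally, $M^-=k$ is impossible. In that event $v_k^-=0$ and $C_k(\pi)$ ends with the finite term $L_T(x_k)$. By \eqref{eq:terminal}, extending $\pi$ to $M=k+1$ with $o_{k+1}=k$ adds at most $\sigma^2$ to its cost. The extended plan satisfies \eqref{eq:budget}, so it is a trial with $\I=\emptyset$ and would have been accepted.
\qed
\end{pf}

\begin{thm}\label{thm:performance}
Under the hypotheses of Theorem~\ref{thm:feasibility}, $x_k\in\X$ and $u_k\in\U$ for all $k\geqslant0$, and
\[
\limsup_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\bigl(\|x_t\|_Q^2+\|u_t\|_R^2\bigr)\leqslant\sigma^2.
\]
\end{thm}

\begin{pf}
By \eqref{eq:total} and \eqref{eq:budget},
\[
\sum_{t=0}^{k}L(x_t,v_t)\leqslant C_k^\ast\leqslant C_0^\ast+k\sigma^2.
\]
Every term on the left is therefore finite, which gives the constraints. Dividing by $k+1$ gives the bound.
\qed
\end{pf}

The closed loop is input-to-state practically stable (ISpS) on a set of initial states if, on that set,
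\[
\|x_k\|\leqslant\psi(\|x_0\|,k)+\gamma\bigl(\sup\nolimits_{t}\|d_t\|\bigr)+c_0
\]
for some $\mathcal{KL}$ function $\psi$, $\mathcal K$ function $\gamma$ and constant $c_0$ \citep{limon:2009}. Since $\X$ is compact, Theorem~\ref{thm:performance} already gives this with $c_0=\max_{x\in\X}\|x\|$. The next estimate shows how $\sigma$ enters.

\begin{cor}\label{cor:isps}
Under the hypotheses of Theorem~\ref{thm:feasibility}, there are constants $a>1$ and $c\geqslant0$ such that $J_k^\ast\leqslant a\|x_k\|_Q^2+c$ along all closed-loop trajectories. For any such constants,
\begin{equation}\label{eq:isps}
\|x_k\|_Q^2\leqslant a(1-1/a)^k\|x_0\|_Q^2+a\sigma^2+c.
\end{equation}
In particular, the closed loop is ISpS on the set of initially feasible states.
\end{cor}

\begin{pf}
The constants exist because $J_k^\ast$ has at most $N+1$ terms, which are uniformly bounded by compactness of $\X$ and $\U$. Put $E_k=J_k^\ast-a\sigma^2-c$. From \eqref{eq:original_bound},
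\[
E_{k+1}\leqslant E_k-\|x_k\|_Q^2+\sigma^2\leqslant(1-1/a)E_k.
\]
Together with $E_0\leqslant a\|x_0\|_Q^2$ and $\|x_k\|_Q^2\leqslant J_k^\ast$, this gives \eqref{eq:isps}. Taking square roots gives ISpS.
\qed
\end{pf}

\citet{steffen:2026} state their corollary for $\sigma^2\leqslant\beta(\max_{w\in\W_1}\|w\|)$ with $\beta$ of class $\mathcal K$, and this bound can be substituted into \eqref{eq:isps}. We do not claim that the offset $c$ can be taken to be zero.

\section{Numerical example}\label{sec:example}
We show that the last line of Algorithm~\ref{alg:search} can be reached. Take the scalar plant $x_{k+1}=u_k$, with $\D=\{0\}$, $\kappa=0$, $Q=R=P=1$, $N=3$ and
\[
\X=\X_T=\U=\V=[-2,2].
\]
Let the first and third predictors be exact, so that $\X_1(x,v_0)=\{v_0\}$ and $\X_3(x,v_{0:2})=\{v_2\}$, and let
\[
\X_2(x,v_{0:1})=\{v_1+1-|x|\}\oplus[-1,1].
\]
Assumption~\ref{as:predictors} holds because $1-|x|\in[-1,1]$ on $\X$, and Assumption~\ref{as:terminal} holds with $\sigma=0$.

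From $x_0=1$, the total cost of a feasible plan is
\[
C_0=1+2v_0^2+v_1^2+(1+|v_1|)^2+2v_2^2.
\]
Thus $v=0$ is optimal, $C_0^\ast=2$ and $x_1=0$.

At $k=1$ let $\Vset_1$ contain only the zero sequence. The new predictions for $t=2,3,4$ are $\{0\}$, $[0,2]$ and $\{0\}$. None violates a constraint, so none is substituted. The trials with $M=4$ and $M=3$ both have total cost $5$, and both are rejected. The algorithm returns the previous terminal time and origins, for which the tube is $\{1\},\{0\},[-1,1],\{0\}$ and the total cost is $2$, in agreement with \eqref{eq:monotone}.

Here the horizon falls from $3$ to $2$. This is case~2 of the proof in \citet{steffen:2026}, where the search is said to end with its feasibility flag set to true. In the example the flag stays false, because the fully substituted tube is never tested. Their theorem is unaffected, since that tube is the default output of their algorithm.

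\section{Conclusions and future directions}\label{sec:conclusion}
With valid prediction sets and the usual one-step terminal condition, the guarantees of multi-step MPC with predictor substitution follow from two facts. A measurement cannot increase the total cost of a plan, and extending an expired plan by one step increases it by at most $\sigma^2$.

The proof does not use the order of the search, the preference for few substitutions, or the additive form of the predicted sets. These may be changed freely, provided that the previous plan remains the default and its one-step extension is tested when it expires. It would be useful to identify conditions on the predictors under which the offset $c$ in Corollary~\ref{cor:isps} is small.

\end{document}
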